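\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Optimal mixing rates for multivariate Hawkes processes\\ with small or vanishing baselines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boly, Cheysson and Nguyen proved that a stationary subcritical linear Hawkes process whose kernels have a moment of order $1+\beta$ is strongly mixing with every polynomial exponent below $\beta$.
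We show that in dimension at least two the optimal exponent is $\beta+1/2$ if baselines may vanish, or if the bound has to remain uniform as they tend to zero.
It is $\beta+1$ in dimension one, and for a fixed process with positive baselines.
More precisely, for every moment order we determine, up to constants, the worst strong mixing and maximal correlation coefficients as functions of the lag and of a lower bound on the baselines.
For positive baselines and power-law kernels, we also compute the exact asymptotic constant of the strong mixing coefficient.
\end{abstract}

\section{Introduction}

In a linear Hawkes process \citep{Hawkes1971}, events either occur spontaneously, at a baseline rate, or are triggered by earlier events.
The process is thus a superposition of independent family trees \citep{Hawkes1974}.
A subcritical univariate process needs a positive baseline in order to have any points.
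A multivariate process, in contrast, may have components that are active mostly, or only, in response to the others.
We show that this difference changes the rate at which the process forgets its past.

Long-time properties of Hawkes processes have been obtained by regeneration \citep{Graham2021}, by Markov methods when the kernels are exponential \citep{Dion2019}, and by tail estimates for the clusters \citep{Leblanc2025}.
For general kernels with a moment of order $1+\beta$, polynomial strong mixing is due to \citet{Cheysson2022} in dimension one and to \citet{Boly2023} in any dimension.
The latter prove that $\alpha(\tau)=\mathcal O(\tau^{-\gamma})$ for every $\gamma<\beta$.
They take the baselines positive, but their constant involves only the largest one.
Both proofs use a covariance inequality for associated processes \citep{Poinas2019}, which bounds $\alpha(\tau)$ by the covariance between the total counts in the past and in the future.
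That covariance is infinite when the kernels have no first moment, and the exclusion of heavy-tailed kernels from earlier spectral theory is one motivation of \citet{Tang2026}.
We are not aware of a better exponent for general kernels in the literature, nor of a lower bound.

In this work we determine how far the theorem of \citet{Boly2023} can be improved.
Consider stationary, uniformly subcritical processes of dimension $d\ge2$, with bounded kernel moments of order $p>0$ and with bounded baselines that are at least $\eps\in[0,1]$.
We prove that the largest strong mixing coefficient and the largest maximal correlation at lag $\tau\ge1$ have the respective orders
\[
\frac{\tau^{-p}}{\sqrt{\eps+\tau^{-p}+\tau^{-1}}}
\qquad\text{and}\qquad
\frac{\tau^{-p}}{\sqrt{\eps+\tau^{-p}}}.
\]
For $p=1+\beta$, a bound that does not involve the smallest baseline can therefore gain exactly half a power of $\tau$.
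A single bivariate process with one zero baseline already prevents any further gain, along a sequence of lags.
In dimension one, or for fixed positive baselines, the gain is a full power.

Our second result concerns positive baselines and kernels that decay like $t^{-1-a}$ with $a>0$.
We show that $\tau^a\alpha(\tau)$ converges, and we identify the limit.
It involves the norm of a Hankel operator and the Fisher informations $\E[1/\lambda_j]$ of the baselines.
Hankel operators play a similar part for stationary Gaussian processes \citep{Peller1982}, and the factor $2\pi$ in our limit is the one in the Gaussian inequality of \citet{Kolmogorov1960}.

The upper bounds come from an orthogonal expansion indexed by forests, which we obtain by iterating the Fock space identity of \citet{Last2011}.
Sums over trees also describe the cumulants of the process \citep{Jovanovic2015}, and \citet{Hillairet2024} study a different expansion, based on the Poisson embedding.
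Maximal correlations of the related INAR(1) model were studied by \citet{Bradley2016}.

Section \ref{sec:def} sets up the model and Section \ref{sec:main} states the results.
The optimal rates are proved in Section \ref{sec:rates} and the exact constant in Section \ref{sec:constant}.

\section{Main definitions}\label{sec:def}

\subsection{Notation}

A point $x=(t_x,i_x)$ of $E=\R\times\{1,\dots,d\}$ has a time and a type, and $\dd x$ is the product of Lebesgue measure and counting measure.
A multivariate point process $N=(N_1,\dots,N_d)$ is a random counting measure on $E$, and $N(\psi)=\int\psi\,\dd N$.
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products.
For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_2$ is the largest singular value.

Given a lag $\tau>0$, a \emph{past function} is a bounded measurable function of the points with times in $(-\infty,0]$.
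A \emph{future function} is a bounded measurable function of the points with times in $(\tau,\infty)$.
For a stationary $N$, the strong mixing and maximal correlation coefficients are
\[
\alpha_N(\tau)=\sup_{f,g\text{ indicators}}|\Cov(f(N),g(N))|,
\qquad
\rho_N(\tau)=\sup_{f,g}|\mathrm{Corr}(f(N),g(N))|,
\]
where $f$ is a past function and $g$ a future function. In particular $\alpha_N\le\rho_N$.

\subsection{The multivariate linear Hawkes process}

We are given baselines $\eta_j\ge0$, with extreme values $\eta_{\min}$ and $\eta_{\max}$, and integrable kernels $h_{ij}\ge0$ that vanish on $(-\infty,0]$.
Put $\eta(x)=\eta_{i_x}$ and $h(x,y)=h_{i_xi_y}(t_y-t_x)$, and let $(h\psi)(x)=\int h(x,y)\psi(y)\dd y$.

Immigrants form a Poisson process with intensity $\eta$.
Each point $x$ independently has a Poisson process of children with intensity $h(x,\cdot)$.
The cluster $C_x$ consists of $x$ and all its descendants, and the Hawkes process $N$ is the sum of the clusters of the immigrants.
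Its conditional intensity is $\lambda(y)=\eta(y)+\int h(x,y)N(\dd x)$, also written $\lambda_j(t)$ for $y=(t,j)$.

\begin{assumption}\label{ass}
The matrix $\M=(\int h_{ij})_{i,j}$ has spectral radius less than $1$. Equivalently, there are $K\ge1$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:sub}
\|\M^n\|_\infty\le K\theta^n\qquad\text{for all }n\ge0.
\end{equation}
\end{assumption}

The process is then stationary and ergodic.
Its mean intensities form the row vector $m=\eta(\mathbf I-\M)^{-1}$, and we put $m(x)=m_{i_x}$.
Let $h^{*n}$ be the matrix convolution powers, with $h^{*0}=\delta_0\mathbf I$, and define a measure on $[0,\infty)$ and its tail by
\[
\mu=\sum_{n\ge0}(n+1)^3\sum_{i,j}h^{*n}_{ij},\qquad q(s)=\mu((s,\infty)),\quad s\in\R.
\]
The mass of $\mu$ lies between $1$ and a constant depending on $d,K,\theta$.
Suppose that $\int t^ph_{ij}(t)\dd t\le K$ for all $i,j$.
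Since $(t_1+\dots+t_n)^p\le n^p\sum_k t_k^p$, the $p$-th moments of $h^{*n}$ are at most $Cn^{p+1}\theta^n$.
Hence $\mu$ has a finite $p$-th moment, and
\begin{equation}\label{eq:q}
q(s)\le C(d,K,\theta,p)\,s^{-p}\quad(s>0),\qquad q(s)=o(s^{-p})\quad(s\to\infty).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Optimal rates under a moment condition}

Fix $d$, $p>0$, $K\ge1$ and $\theta\in(0,1)$.
Let $\mathcal H_\eps$ be the class of stationary Hawkes processes that satisfy \eqref{eq:sub} and
\[
\eps\le\eta_j\le K,\qquad\int t^ph_{ij}(t)\dd t\le K\qquad(1\le i,j\le d).
\]

\begin{theorem}\label{thm:class}
Let $d\ge2$. For all $\tau\ge1$ and $\eps\in[0,1]$,
\[
\sup_{N\in\mathcal H_\eps}\alpha_N(\tau)\asymp\frac{\tau^{-p}}{\sqrt{\eps+\tau^{-p}+\tau^{-1}}},
\qquad
\sup_{N\in\mathcal H_\eps}\rho_N(\tau)\asymp\frac{\tau^{-p}}{\sqrt{\eps+\tau^{-p}}},
\]
where $\asymp$ denotes equality up to positive factors depending only on $d,p,K,\theta$.
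\end{theorem}

Take $p=1+\beta$ with $\beta>0$ and let $\eps\downarrow0$.
The supremum of $\alpha_N(\tau)$ over the processes in $\mathcal H_0$ with strictly positive baselines then has order $\tau^{-\beta-1/2}$.
The examples behind the lower bounds have all their mean intensities bounded below, so the slow rate is not caused by an almost empty component.

The formulas can be read as follows.
Fluctuations of the past move the expected count in a future window of length $\tau$ by about $\tau^{1/2-p}$.
An observer of the future may count only the points that have no possible parent nearby, and the variance of this count can be as small as $\tau(\eps+\tau^{-p})$.
The ratio of the signal to the standard deviation gives the order of $\rho_N$.
When fewer than one such point is expected, bounded statistics gain nothing more from the small variance, and this accounts for the term $\tau^{-1}$.

The same exponents govern individual processes.

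\begin{theorem}\label{thm:fixed}
Let $p>0$ and $p_*=\max(p/2,\,p-1/2)$.
\begin{enumerate}
\item[(i)] Suppose that Assumption \ref{ass} holds and that all kernels have a finite moment of order $p$. Then $\alpha_N(\tau)=o(\tau^{-p_*})$ and $\rho_N(\tau)=o(\tau^{-p/2})$. If all baselines are positive, both coefficients are $o(\tau^{-p})$.
\item[(ii)] Let $\omega$ be any positive function that tends to $0$ at infinity. There is a bounded kernel $h_{12}$, nonincreasing on $(0,\infty)$ and with a finite moment of order $p$, such that the bivariate process with baselines $(1,0)$ and no other nonzero kernel satisfies
\[
\limsup_{\tau\to\infty}\frac{\tau^{p_*}\alpha_N(\tau)}{\omega(\tau)}
=\limsup_{\tau\to\infty}\frac{\tau^{p/2}\rho_N(\tau)}{\omega(\tau)}=\infty.
\]
With baselines $(1,1)$ instead, $\limsup_{\tau\to\infty}\tau^p\alpha_N(\tau)/\omega(\tau)=\infty$.
\end{enumerate}
\end{theorem}

\subsection{The exact constant for power-law kernels}

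For $a>0$, let $\kappa_a$ be the norm of the operator on $L^2(0,\infty)$ with kernel $(1+s+t)^{-1-a}$.
This operator is Hilbert--Schmidt, and $0<\kappa_a\le(2a(2a+1))^{-1/2}$.

\begin{theorem}\label{thm:constant}
Let $d\ge1$. Suppose that Assumption \ref{ass} holds, that all baselines are positive, and that for some $a>0$ the finite limits $c_{ij}=\lim_{t\to\infty}t^{1+a}h_{ij}(t)$ exist. Put $\mathbf c=(c_{ij})$ and $J_j=\E[1/\lambda_j(0)]$. Then
\[
\lim_{\tau\to\infty}\tau^a\alpha_N(\tau)
=\frac{\kappa_a}{2\pi}\,\Bigl\|\diag(\sqrt{m_i})\,(\mathbf I-\M)^{-1}\,\mathbf c\,\diag(\sqrt{J_j})\Bigr\|_2 .
\]
\end{theorem}

For $d=1$ the limit is $\kappa_ac\sqrt{\E[\lambda]\,\E[1/\lambda]}\,/\,(2\pi(1-\M))$.
Taking $a$ slightly larger than $p$ shows that the exponent $p$ in Theorem \ref{thm:fixed}(i) is optimal in dimension one as well.

\subsection{An application to statistics}

\citet[Proposition 3.1]{Boly2023} prove a functional central limit theorem for integrals of bounded weights against $N$, when the variance is asymptotic to $\sigma^2T$ with $\sigma>0$.
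Their hypothesis $(\beta-1)\delta>2$ requires a kernel moment of order greater than $2$.
It enters their proof only through the condition that $\sum_\tau\tau^{2/\delta}\alpha_N(\tau)<\infty$ for some $\delta>0$.
By Theorem \ref{thm:fixed}(i), this condition holds under any moment of order greater than $1$ if the baselines are positive, and greater than $3/2$ in general.
By Theorem \ref{thm:fixed}(ii), it can fail under moments of order exactly $1$ and $3/2$, respectively.

\section{Proof of Theorems \ref{thm:class} and \ref{thm:fixed}}\label{sec:rates}

We reduce both theorems to one upper bound and one lower bound, which are proved in the subsections that follow.

We use two results of \citet{Last2011}.
Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\sigma$, and write
$\partial_{w_1,\dots,w_k}F=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}F(\Pi+\sum_{i\in I}\delta_{w_i})$.
For square integrable functions $F,G$ of $\Pi$, the Fock space identity and the Poincar\'e inequality state that
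\begin{gather}
\E[FG]=\sum_{k\ge0}\frac1{k!}\int\E[\partial_{w_1,\dots,w_k}F]\,\E[\partial_{w_1,\dots,w_k}G]\,\dd\sigma^{k},\label{eq:fock}\\
\Var F\le\int\E[(\partial_wF)^2]\,\sigma(\dd w).\label{eq:poincare}
\end{gather}

\subsection{Layout of the proof}

The upper bounds need no moment assumption.

\begin{proposition}\label{prop:upper}
Under Assumption \ref{ass} there is $C=C(d,K,\theta)$ such that, for all $\tau>0$,
\begin{align}
\alpha_N(\tau)&\le C\Bigl(\eta_{\max}\int_\tau^\infty q(s)^2\dd s\Bigr)^{1/2},\label{eq:up1}\\
\rho_N(\tau)&\le C\,q(\tau)^{1/2},\label{eq:up2}\\
\rho_N(\tau)&\le C\,(\eta_{\max}/\eta_{\min})^{1/2}\,q(\tau/2)\qquad\text{if }\eta_{\min}>0.\label{eq:up3}
\end{align}
\end{proposition}

For $d=1$, the bound \eqref{eq:up3} does not depend on the baseline.
The lower bounds use two types.

\begin{lemma}\label{lem:lower}
Let $1\le R\le\tau$, $\eps\in[0,1]$ and $b\in(0,1]$.
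Let $N$ be bivariate with baselines $(1,\eps)$, and let $h_{12}$ be its only nonzero kernel.
If $h_{12}=b/\tau$ on $(R,4\tau]$ and $\int_R^\infty h_{12}\le8b$, then
\[
\alpha_N(\tau)\ge\frac{c_R\,b}{\sqrt{\eps+b+1/\tau}},\qquad
\rho_N(\tau)\ge\frac{c_R\,b}{\sqrt{\eps+b}},
\]
where $c_R>0$ depends only on $R$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:class}]
By \eqref{eq:q}, \eqref{eq:up2} and \eqref{eq:up3}, we have $\alpha_N\le\rho_N\le C\tau^{-p}\min(\tau^{p/2},\eps^{-1/2})$.
If $p\le1$ this proves both upper bounds, because $\tau^{-1}\le\tau^{-p}$.
If $p>1$, the remaining bound $\alpha_N\le C\tau^{1/2-p}$ comes from \eqref{eq:up1}.

For the lower bounds, apply Lemma \ref{lem:lower} with $R=1$ to
\[
h_{12}=\frac\theta2\1_{(0,1]}+\frac b\tau\1_{(0,4\tau]},\qquad b=\frac\theta2\,4^{-p-1}\tau^{-p}.
\]
The mass and the $p$-th moment of this kernel are at most $\theta$, and $\M^2=0$.
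Adding $d-2$ independent Poisson components of rate $1$ gives a process in $\mathcal H_\eps$ and cannot decrease the coefficients.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Part (i) follows from Proposition \ref{prop:upper} and $q(s)=o(s^{-p})$.

For (ii), put $\tau_0=1$. Choose $\tau_n\ge R_n:=4\tau_{n-1}$ successively, so large that $\omega(\tau_n)\le c_{R_n}2^{-n}/n$.
Set
\[
b_n=2^{-n}\tau_n^{-p},\qquad h_{12}=\sum_{n\ge0}\frac{b_n}{\tau_n}\1_{(0,4\tau_n]}.
\]
This kernel is bounded, nonincreasing and integrable, and its $p$-th moment is at most $4^{p+1}\sum_n2^{-n}$.
For $n\ge1$ it satisfies the hypotheses of Lemma \ref{lem:lower} with $R=R_n$, $\tau=\tau_n$ and $b=\tau_n\sum_{k\ge n}b_k/\tau_k$.
Indeed, $b_n\le b\le2b_n\le\tau_n^{-p}$ and $\int_{R_n}^\infty h_{12}\le4\sum_{k\ge n}b_k\le8b$.
At $\tau=\tau_n$, each of the three ratios in the statement is therefore at least $n/2$.
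\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}: points without a nearby parent}

Define
\[
X=N_1((-\tau,0]),\qquad U=\{y\in(2\tau,3\tau]:N_1([y-R,y))=0\},\qquad Y=N_2(U).
\]
Then $X$ depends only on the past and, since $R\le\tau$, $Y$ depends only on the future.
Put $k=h_{12}\1_{(R,\infty)}$ and $\ell(y)=\eps+\int k(y-x)N_1(\dd x)$, so that $\lambda_2=\ell$ on $U$.
Given $N_1$, the variable $Y$ is Poisson with mean
\[
\Theta=\int_U\ell(y)\dd y=\Theta'+\zeta X,\qquad\zeta=b|U|/\tau.
\]
Here $\Theta'$ and $\zeta$ are functions of $N_1$ outside $(-\tau,0]$, so they are independent of $X$.
Also $0\le\zeta\le b$ and $\E\zeta=be^{-R}$.
It follows that $\Cov(X,Y)=\tau be^{-R}$.

Adding a point $x$ to $N_1$ changes $\Theta$ by at most
\[
\1_{(\tau,3\tau]}(x)\int_x^{x+R}\ell(y)\dd y+\int_{2\tau}^{3\tau}k(y-x)\dd y.
\]
The first integral has mean at most $R(\eps+8b)$ and variance at most $R(8b)^2$.
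The square of the second has integral in $x$ at most $\tau(8b)^2$.
By \eqref{eq:poincare},
\begin{equation}\label{eq:varY}
\Var Y=\E\Theta+\Var\Theta\le C_R(\eps+b)\tau.
\end{equation}
Since $\Var X=\tau$ and bounded functions are dense in $L^2$, the bound on $\rho_N$ follows.

For $\alpha_N$, let $s,t\in\R$ and $w=e^{\ii t}-1$.
Given $N_1$ outside $(-\tau,0]$, the expectation of $e^{\ii sX+\ii tY}$ is $\exp(\Theta'w+\tau(e^{\ii s+\zeta w}-1))$.
Hence
\begin{equation}\label{eq:cf}
\E e^{\ii sX+\ii tY}-\E e^{\ii sX}\,\E e^{\ii tY}=\E e^{\ii sX}\;\E\bigl[e^{\ii tY}(e^Z-1)\bigr],
\qquad Z=\tau(e^{\ii s}-1)(e^{\zeta w}-1).
\end{equation}
Take $s=\delta\tau^{-1/2}$ and $t=\delta(1+(\eps+b)\tau)^{-1/2}$ with $0<\delta\le1$.
Then $s,t\le\delta$ and $\tau st\zeta\le\delta^2$.
Thus $e^Z-1=-\tau st\zeta(1+\mathcal O(\delta))$, with an absolute implied constant.
Moreover $|\E e^{\ii sX}|\ge e^{-1/2}$, and $\E|e^{\ii t(Y-\E Y)}-1|\le C_R^{1/2}\delta$ by \eqref{eq:varY}.
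The modulus of \eqref{eq:cf} is therefore at least $e^{-1/2}\tau stb\,(e^{-R}-C_R'\delta)$.
It is at most $16\alpha_N(\tau)$, by the covariance inequality for bounded variables applied to real and imaginary parts.
Since $\tau st=\delta^2(\eps+b+1/\tau)^{-1/2}$, it remains to choose $\delta$ small in terms of $R$. \qed

\subsection{An orthogonal expansion over forests}

For a bounded measurable function $g$ of a configuration $n$, put
\[
P_xg(n)=\E g(n+C_x),\qquad D_x=P_x-\mathrm{Id}.
\]
These operators commute, and they map future functions to future functions.

Let $A\subset E$ be finite.
A \emph{forest} $T$ over $A$ is a finite set $V$ of further points, each of which is either declared an immigrant or assigned an earlier parent in $A\cup V$.
Its \emph{leaves} are the childless points of $V$. Points of $A$ never count as leaves.

The measure $\nu_A$ on forests integrates over $V$ with respect to $\sum_k\frac1{k!}\dd y_1\cdots\dd y_k$ and sums over the assignments.
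Each $y\in V$ carries the weight $\eta(y)$ if it is an immigrant, and $h(x,y)$ if its parent is $x$.
We write $\nu=\nu_\emptyset$. The times in a forest are distinct almost everywhere.
Since the weights multiply and $\frac1{k!}\binom kl=\frac1{l!(k-l)!}$, we have the following \emph{splitting rule}: integrating successively over several parts of a forest is the same as integrating over the whole forest and summing over the ways to split it into such parts.

Define
\[
\nabla_T=\prod_{y\text{ leaf}}D_y\prod_{y\in A\cup V\text{ not a leaf}}P_y,\qquad\widehat g(T)=\E[\nabla_Tg(N)].
\]

\begin{lemma}\label{lem:parseval}
Let $N_A=N+\sum_{x\in A}C_x$, with independent summands. For bounded $f$ and $g$,
\[
\E[f(N_A)g(N_A)]=\int\widehat f\,\widehat g\,\dd\nu_A.
\]
The forest with $V=\emptyset$ contributes $\E f(N_A)\,\E g(N_A)$.
\end{lemma}

\begin{proof}
We allow $f$ and $g$ to be functions of the tuple $\mathcal N=(N,(C_x)_{x\in A})$.
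The operator $P_y$ then acts on the coordinate of the family to which $y$ belongs, and $\widehat g(T)=\E\nabla_Tg(N,0,\dots,0)$.
Place $A$ in generation $0$ and the immigrants in generation $1$.
Let $g_n$ be the conditional expectation of $g$ given the genealogy up to generation $n$.
We show by induction, simultaneously for all $A$ and $\eta$, that $\E[f_ng_n]$ is the integral of $\widehat f\widehat g$ over the forests with no point beyond generation $n$.
This is clear for $n=0$.

Let $n\ge1$.
Mark each point of generation $1$ with its origin and with its next $n-1$ generations of descendants.
The marked points form a Poisson process, and we apply \eqref{eq:fock} to $f_n$ and $g_n$.
For a finite set $B$ of points of generation $1$, with their origins, define
\[
g^B\bigl((n_y)_{y\in B}\bigr)=\sum_{B'\subset B}(-1)^{|B\setminus B'|}\,\E g\Bigl(\mathcal N+\sum_{y\in B'}n_y\Bigr),
\]
where $n_y$ is added to the coordinate given by the origin of $y$.
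After integration over the descendants, the term of \eqref{eq:fock} indexed by $B$ is $\E[(f^B)_{n-1}(g^B)_{n-1}]$, computed in the model with ancestors $B$ and no immigration.
The induction hypothesis expands it over the forests $T'$ over $B$ without immigrants.

If $y\in B$ has a child in $T'$, a difference operator acts on the coordinate $n_y$.
It annihilates the terms of $g^B$ with $y\notin B'$, so $y$ contributes the factor $P_y$.
If $y$ is childless, the alternating sum gives the factor $P_y-\mathrm{Id}=D_y$.
The coefficient of $g^B$ at $T'$ is thus $\widehat g(T)$, where $T$ is the forest over $A$ made of $B$ and $T'$.
The splitting rule completes the induction.

Finally, let $n\to\infty$ with $f=g$, using martingale convergence and monotone convergence, and polarise.
\end{proof}

Let $\mathcal P$ be the set of nonempty forests over $\emptyset$ all of whose points have times at most $0$.
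A nonempty forest outside $\mathcal P$ has a leaf $y$ with $t_y>0$, and $D_y$ annihilates past functions.
For a past function $f$, Lemma \ref{lem:parseval} therefore gives
\begin{equation}\label{eq:cov}
\Cov(f(N),g(N))^2\le\Var f(N)\int_{\mathcal P}\widehat g^2\,\dd\nu,
\qquad
\Var g(N)=\int_{T\ne\emptyset}\widehat g^2\,\dd\nu.
\end{equation}

We next bound the coefficients of a future function on $\mathcal P$, and express them through coefficients of larger forests.
A \emph{tree at $x$} is a forest over $\{x\}$ with $V\ne\emptyset$ and no immigrants.
Let $\nu^x$ be the restriction of $\nu_{\{x\}}$ to these trees.
For such a tree $S$, let $w(S)$ be the sum of the squared depths of its leaves.
From now on in this section, $C$ depends only on $d,K,\theta$.

\begin{lemma}\label{lem:graft}
(i) If $g$ is a future function with values in $[0,1]$, then $\int_{\mathcal P}\widehat g^2\dd\nu\le C\eta_{\max}\int_\tau^\infty q^2$.

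(ii) For $t_x\le0$ there is a function $\xi_x$ such that $\int w\,\xi_x^2\,\dd\nu^x\le Cq(\tau)$ and, for every future function $g$,
\begin{equation}\label{eq:graft}
D_xg=\int\xi_x(S)\,\nabla_Sg\;\nu^x(\dd S).
\end{equation}
\end{lemma}

\begin{proof}
Let $z(y)$ be the probability that $C_y$ has a point after $\tau$.
Bounding it by the expected number of such points gives
\begin{equation}\label{eq:z}
z(y)\le\sum_{l\ge0}\sum_jh^{*l}_{i_yj}\bigl((\tau-t_y,\infty)\bigr)\le q(\tau-t_y).
\end{equation}
A future function with values in $[0,1]$ satisfies $\sup|D_yg|\le z(y)$.

(i) A forest $T$ with a distinguished leaf $y$ splits into the ancestral line $x_0,\dots,x_k=y$ and a forest $T'$ over $A=\{x_0,\dots,x_{k-1}\}$.
We have $\nabla_T=\nabla_{T'}D_y$.
By Lemma \ref{lem:parseval}, the integral of $\widehat g(T)^2$ over $T'$ is $\E[(D_yg(N_A))^2]\le z(y)^2$.
The ancestral lines ending at $y$ have total weight $m(y)$.
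Every forest in $\mathcal P$ has a leaf with time at most $0$, so $\int_{\mathcal P}\widehat g^2\dd\nu\le\int_{t_y\le0}m(y)z(y)^2\dd y$.
Now use \eqref{eq:z}.

(ii) Let $I$ be the indicator that a configuration has no point after $\tau$.
For every configuration $n$, we have $\E[g(n+C_x)I(C_x)]=(1-z(x))\,g(n)$.
Expand the left side by Lemma \ref{lem:parseval}, with $\eta=0$ and $A=\{x\}$.
The forest with $V=\emptyset$ contributes $(1-z(x))P_xg(n)$.
This proves \eqref{eq:graft} with
\[
\xi_x(S)=-\frac{\nabla_SI(0)}{1-z(x)}.
\]
The denominator is at least the probability that $x$ is childless, hence at least $e^{-K}$.
Distinguish a leaf of depth $k$ and argue as in (i). Together with \eqref{eq:z}, this yields
\[
\int w(S)\,(\nabla_SI(0))^2\,\nu^x(\dd S)
\le\sum_{k\ge1}k^2\,(h^kz^2)(x)
\le\sum_{k\ge1}\sum_{l\ge0}k^2\sum_jh^{*(k+l)}_{i_xj}\bigl((\tau-t_x,\infty)\bigr)\le q(\tau).\qedhere
\]
\end{proof}

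By the Cauchy--Schwarz inequality and Lemma \ref{lem:parseval}, the integral in \eqref{eq:graft} converges absolutely, with a bound that does not depend on the configuration.
We may therefore take expectations under it.

\subsection{Proof of Proposition \ref{prop:upper}}

The bound \eqref{eq:up1} follows from \eqref{eq:cov} and Lemma \ref{lem:graft}(i).
For the other two, let $g$ be a future function with $\Var g(N)=1$.
By \eqref{eq:cov}, it suffices to bound $\int_{\mathcal P}\widehat g^2\dd\nu$.

\paragraph{Grafting one tree.}
Let $x$ be the latest leaf of $T\in\mathcal P$.
Substituting \eqref{eq:graft} for $D_x$ gives $\widehat g(T)=\int\xi_x(S)\,\widehat g(T\cup S)\,\nu^x(\dd S)$, and so
\[
\widehat g(T)^2\le Cq(\tau)\int\frac{\widehat g(T\cup S)^2}{w(S)}\,\nu^x(\dd S).
\]
We integrate over $T$ and use the splitting rule.
If $T'=T\cup S$, the latest leaf of $T'$ belongs to $S$, and $x$ is its $k$-th ancestor for some $k\ge1$.
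The tree $S$ consists of $x$ and all its descendants in $T'$.
Thus $k$ determines the splitting, and $w(S)\ge k^2$.
Consequently
\[
\int_{\mathcal P}\widehat g^2\dd\nu\le Cq(\tau)\sum_{k\ge1}k^{-2}\int_{T'\ne\emptyset}\widehat g^2\dd\nu\le2Cq(\tau).
\]
This proves \eqref{eq:up2}.
For \eqref{eq:up3}, we treat the forests according to their number of leaves.

\paragraph{Forests with at least two leaves.}
Substitute \eqref{eq:graft} at each of the two latest leaves.
In the resulting forest $T'$, the latest leaf belongs to one of the two grafted trees, at some depth $k$.
The latest leaf outside that tree belongs to the other one, at some depth $k'$.
The pair $(k,k')$ determines the splitting of $T'$, and the product of the two weights is at least $k^2k'^2$.
The same computation shows that these forests contribute at most $Cq(\tau)^2$.

\paragraph{Chains.}
A forest with one leaf is a chain $(x_0,\dots,x_n)$ that starts at an immigrant.
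Put $u(x)=\E D_xg(N)$, the coefficient of a chain with one point. For $n\ge1$ put
\[
e(x_0,\dots,x_n)=\widehat g(x_0,\dots,x_n)-\widehat g(x_1,\dots,x_n)
=\E\bigl[D_{x_0}P_{x_1}\cdots P_{x_{n-1}}D_{x_n}g(N)\bigr].
\]
For a chain $T\in\mathcal P$, substitute \eqref{eq:graft} at both ends:
\[
e(T)=\iint\xi_{x_0}(S)\,\xi_{x_n}(S')\,\widehat g(T\cup S\cup S')\,\nu^{x_n}(\dd S')\,\nu^{x_0}(\dd S).
\]
Suppose that the immigrant of $T'=T\cup S\cup S'$ has $l\ge2$ children.
There are at most $l$ choices for $x_1$. Each determines $S$, and $w(S)\ge l-1$.
Given $x_1$, the point $x_n$ is the $k$-th ancestor of the latest descendant of $x_1$ for some $k\ge1$, and $w(S')\ge k^2$.
The sum of $1/(w(S)w(S'))$ over the splittings of $T'$ is therefore at most $4$.
Hence the integral of $e^2$ over the chains of $\mathcal P$ with $n\ge1$ is at most $Cq(\tau)^2$.

Now write
\[
\widehat g(x_0,\dots,x_n)=u(x_n)+\sum_{j\ge0}\1_{\{j<n\}}\,e(x_j,\dots,x_n).
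\]
In the $j$-th term, integrating out $x_0,\dots,x_{j-1}$ gives $x_j$ the weight
\[
(\eta\M^j)_{i_{x_j}}\le dK\theta^j\,(\eta_{\max}/\eta_{\min})\,\eta(x_j).
\]
By Minkowski's inequality in $j$, the chains contribute at most
\begin{equation}\label{eq:chains}
C\eta_{\max}\|u\1_{\{t_x\le0\}}\|^2+C(\eta_{\max}/\eta_{\min})\,q(\tau)^2.
\end{equation}

\paragraph{Single points.}
Let $G(n)=\E g(N+n)-\E g(N)$ and $\Gamma(x)=(\E[G(C_x)^2])^{1/2}$.
Then $u(x)=\E G(C_x)$, so $|u|\le\Gamma$.
The term $k=1$ of \eqref{eq:fock}, for the Poisson process of clusters, gives
\begin{equation}\label{eq:first}
\int\eta(x)\Gamma(x)^2\dd x\le\Var g(N).
\end{equation}

Put $r=u-hu$ and let $t_x\le\tau$.
The number $Z$ of children of $x$ whose clusters reach beyond $\tau$ is Poisson, with mean $\gamma=(hz)(x)\le\min(K,q(\tau-t_x))$.
Only these children affect $G(C_x)$.
Thus $G(C_x)=0$ on $\{Z=0\}$, and $\E[G(C_x);Z=1]=e^{-\gamma}(hu)(x)$.
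Since $\P(Z\ge2)\le\gamma^2$,
\[
|r(x)|=\bigl|\E[G(C_x);Z\ge2]-(e^\gamma-1)\E[G(C_x);Z=1]\bigr|\le Cq(\tau-t_x)\,\Gamma(x).
\]
It follows that $\|r\1_{\{t_x\le s\}}\|\le C\eta_{\min}^{-1/2}q(\tau-s)$ for $s\le\tau$.
This also holds for $s>\tau$, because then $q(\tau-s)\ge1$, while $\|r\|\le C\|u\|$.
By \eqref{eq:sub}, $u=\sum_{n\ge0}h^nr$ in $L^2$.
Minkowski's inequality now gives
\[
\|u\1_{\{t_x\le0\}}\|\le\int\|r\1_{\{t_x\le s\}}\|\,\mu(\dd s)
\le C\eta_{\min}^{-1/2}(\mu*\mu)((\tau,\infty))\le C\eta_{\min}^{-1/2}q(\tau/2).
\]
Inserting this into \eqref{eq:chains} proves \eqref{eq:up3}. \qed

\section{Proof of Theorem \ref{thm:constant}}\label{sec:constant}

In this section $\tau\to\infty$.
Constants may depend on the process, but not on $\tau$ or on the functions $f$ and $g$.

\subsection{Layout of the proof}

Write $\widetilde N(\dd x)=N(\dd x)-\lambda(x)\dd x$ and $\mathbf A=(\mathbf I-\M)^{-1}\mathbf c$.
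The first step reduces the covariance of past and future functions to a bilinear form.

\begin{lemma}\label{lem:bilinear}
For each large $\tau$ there is a Hawkes process $\bar N$ with kernel $h$, conditional intensity $\bar\lambda$ and a deterministic immigration intensity $\bar\eta$ with the following properties.
We have $\bar\eta=0$ up to time $\tau/2$, and $\eta\le\bar\eta\le\eta+C\tau^{-a}$ afterwards.
Uniformly over past functions $f$ and future functions $g$ with values in $[0,1]$,
\[
\Cov(f(N),g(N))=\int_{t_x\le0}\int_{t_y>\tau}\frac{v(x)\,\mathbf A_{i_xi_y}\,u(y)}{(t_y-t_x)^{1+a}}\,\dd y\,\dd x+o(\tau^{-a}).
\]
Here $\|v\|+\|u\|\le C$, and $v$ and $u$ are characterised by
\begin{equation}\label{eq:uv}
\langle v,\psi\rangle=\E\bigl[f(N)\widetilde N(\psi)\bigr],\qquad
\langle u,\psi\rangle=\E\Bigl[g(\bar N)\int\psi(y)\Bigl(\frac{\bar N(\dd y)}{\bar\lambda(y)}-\dd y\Bigr)\Bigr],
\end{equation}
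for bounded $\psi$ with bounded support in the past and in the future, respectively.
\end{lemma}

Let $H=L^2((0,\infty);\R^d)$. Define $v_\tau,u_\tau\in H$ by
\[
v_{\tau,i}(s)=\sqrt{\tau/m_i}\;v(-\tau s,i),\qquad u_{\tau,j}(t)=\sqrt{\tau/J_j}\;u(\tau+\tau t,j).
\]
Their norms are bounded, and a change of variables gives
\begin{equation}\label{eq:form}
\tau^a\Cov(f(N),g(N))=\langle v_\tau,\mathcal Ku_\tau\rangle+o(1),
\end{equation}
where $\mathcal K$ has kernel $\sqrt{m_i}\,\mathbf A_{ij}\sqrt{J_j}\,(1+s+t)^{-1-a}$.
This operator is compact, and it is the tensor product of a matrix and the operator defining $\kappa_a$.
The limit claimed in the theorem is thus $\|\mathcal K\|/(2\pi)$.

For a step function $\varphi\in H$ with bounded support, put
\[
X_\tau(\varphi)=\sum_i\int_{-\infty}^0\frac{\varphi_i(-t/\tau)}{\sqrt{\tau m_i}}\,\widetilde N_i(\dd t),\qquad
Y_\tau(\varphi)=\sum_j\int_\tau^\infty\frac{\varphi_j(t/\tau-1)}{\sqrt{\tau J_j}}\Bigl(\frac{\bar N_j(\dd t)}{\bar\lambda_j(t)}-\dd t\Bigr).
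\]
By \eqref{eq:uv}, $\langle v_\tau,\varphi\rangle=\E[f(N)X_\tau(\varphi)]$ and $\langle u_\tau,\varphi\rangle=\E[g(\bar N)Y_\tau(\varphi)]$.

\begin{lemma}\label{lem:clt}
The variables $X_\tau(\varphi)$ and $Y_\tau(\varphi)$ have bounded second moments, and each converges in law to a centred normal variable with variance $\|\varphi\|^2$.
Moreover, there is a function $Y'_\tau(\varphi)$ of the points of $\bar N$ after $\tau$ such that $\E|Y'_\tau(\varphi)-Y_\tau(\varphi)|\to0$.
\end{lemma}

For the upper bound, note that $0\le f\le1$ implies
\[
\langle v_\tau,\varphi\rangle\le\E[X_\tau(\varphi)_+]\longrightarrow\|\varphi\|/\sqrt{2\pi}.
\]
However $f$ is chosen for each $\tau$, every weak limit point of $v_\tau$ therefore has norm at most $(2\pi)^{-1/2}$.
The same holds for $u_\tau$.
Since $\mathcal K$ is compact, the right side of \eqref{eq:form} converges along any sequence on which $v_\tau$ and $u_\tau$ converge weakly.
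Hence $\limsup\tau^a\alpha_N(\tau)\le\|\mathcal K\|/(2\pi)$.

For the lower bound, take step functions $\varphi,\chi$ of norm $1$.
Let $f$ and $g$ be the indicators of $\{X_\tau(\varphi)>0\}$ and $\{Y'_\tau(\chi)>0\}$, regarded as functions of the configuration.
They are a past function and a future function.
By linearity, the convergence in Lemma \ref{lem:clt} holds jointly for finitely many test functions.
So $\langle v_\tau,\varphi'\rangle\to\langle\varphi,\varphi'\rangle/\sqrt{2\pi}$ for every step function $\varphi'$, and $v_\tau$ converges weakly to $\varphi/\sqrt{2\pi}$.
Likewise, $u_\tau$ converges weakly to $\chi/\sqrt{2\pi}$.
By \eqref{eq:form}, $\liminf\tau^a\alpha_N(\tau)\ge\langle\varphi,\mathcal K\chi\rangle/(2\pi)$.
Taking the supremum over $\varphi$ and $\chi$ proves the theorem.

Both lemmas use the following standard identity.
Let $N^\circ$ be a cluster process with bounded immigration intensity $\eta^\circ$ and kernel $h^\circ(x,y)\le h(x,y)$, and let $\widetilde N^\circ$ be its compensated version.
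The form of the conditional intensity gives $\widetilde N^\circ(\phi)=N^\circ(\phi-h^\circ\phi)-\int\eta^\circ\phi$.
For $\psi\in L^1\cap L^2$ it follows that
\begin{equation}\label{eq:innov}
N^\circ(\psi)-\E N^\circ(\psi)=\widetilde N^\circ\Bigl(\sum_{n\ge0}(h^\circ)^n\psi\Bigr),
\qquad\Var N^\circ(\psi)\le C\|\psi\|^2.
\end{equation}

\subsection{Proof of Lemma \ref{lem:bilinear}: long steps as additional immigration}

\paragraph{Removing the long steps.}
Put $a'=\min(a,1)/3$ and $\delta=a'/(2a+4)$, and split $h=h^\circ+h^\dagger$ with
\[
h^\dagger(x,y)=h(x,y)\,\1\{t_x\le\tau,\ t_y>\tau/2,\ t_y-t_x>\delta\tau\}.
\]
Let $N^\circ$ consist of the immigrants up to time $\tau/2$ and their descendants through $h^\circ$ alone.
It agrees with $N$ up to time $\tau/2$.
Given $N^\circ$, the remainder $N-N^\circ$ is a Hawkes process with kernel $h$, started empty at $\tau/2$, whose immigration intensity is
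\[
\eta+\Lambda,\qquad\text{where }\Lambda(y)=N^\circ(h^\dagger(\cdot,y)).
\]
We set $\bar\eta=\eta+\E\Lambda$ after time $\tau/2$, and $\Delta=\Lambda-\E\Lambda$.
Then $\E\Lambda\le C\tau^{-a}$ and, by \eqref{eq:innov},
\begin{equation}\label{eq:Delta}
\E\|\Delta\|^2\le C\iint h^\dagger(x,y)^2\dd x\,\dd y\le C\int_{\delta\tau}^\infty(\tau+s)s^{-2-2a}\dd s\le C\tau^{-2a}.
\end{equation}

Suppose that $N^\circ$ has a point after $\tau$.
Follow its ancestral line from the last point with time at most $\tau/2$ to the first point after $\tau$.
All these steps have length at most $\delta\tau$, so this part of the line starts in $(\tau/2-\delta\tau,\tau/2]$.
For any $\gamma>0$, the expected number of such lines is at most
\[
C\tau e^{-\gamma\tau/2}\sum_{n\ge1}\|\M_\gamma^n\|_\infty,\qquad
\M_\gamma=\Bigl(\int_0^{\delta\tau}e^{\gamma t}h_{ij}(t)\dd t\Bigr)_{i,j}.
\]
Take $\gamma=a'\log\tau/(\delta\tau)$.
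For $0\le t\le\delta\tau$, convexity gives $e^{\gamma t}-1\le\tau^{a'}t/(\delta\tau)\le\tau^{a'}(t/(\delta\tau))^{2a'}$.
The kernels have a moment of order $2a'$, so $\M_\gamma\to\M$ and the series stays bounded.
Hence $g(N)=g(N-N^\circ)$ outside an event of probability $\mathcal O(\tau^{-a-1})$.

\paragraph{Linearising in the immigration intensity.}
Let $\Phi(b)$ be the expectation of $g$ for the Hawkes process with immigration intensity $b$, and define $u(y)=\E D_yg(\bar N)$ for $t_y>\tau/2$.
Inequality \eqref{eq:first} holds equally for $\bar N$ and $\bar\eta$, and $u^2\le z\,\Gamma^2$ by the Cauchy--Schwarz inequality.
With \eqref{eq:z}, this gives
\begin{equation}\label{eq:u}
\|u\|\le C,\qquad\|u\1_{\{t_y\le\tau-\sqrt\tau\}}\|^2\le Cq(\sqrt\tau)\longrightarrow0.
\end{equation}

Let $\psi\in L^2$ be supported after $\tau/2$, with $\bar\eta+\psi\ge0$, and put $s=\int\psi^2/\bar\eta$.
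The Poisson law with intensity $\bar\eta+\psi$ has a density $L$ with respect to the Poisson law with intensity $\bar\eta$.
If $L_1$ is the compensated Poisson integral of $\psi/\bar\eta$, then
\[
\E[(L-1-L_1)^2]=e^s-1-s.
\]
On a bounded window this follows from $\E L^2=e^s$ and $\E[LL_1]=\E L_1^2=s$. The general case follows by $L^2$ martingale convergence.
By Mecke's formula, $\E[g(\bar N)L_1]=\langle u,\psi\rangle$.
Therefore
\begin{equation}\label{eq:taylor}
|\Phi(\bar\eta+\psi)-\Phi(\bar\eta)-\langle u,\psi\rangle|\le C\|\psi\|^2
\end{equation}
when $\|\psi\|\le1$.
When $\|\psi\|>1$, the same bound holds because $0\le\Phi\le1$ and $\|u\|\le C$.

Now let $\psi$ be bounded with bounded support.
For small $t$, the likelihood ratio between the Hawkes processes with immigration $\bar\eta+t\psi$ and $\bar\eta$ is
\[
e^{-t\int\psi}\prod_{y\in\bar N}\bigl(1+t\psi(y)/\bar\lambda(y)\bigr),
\]
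see \citet[Chapter VI]{Bremaud1981}.
Counts in bounded windows have an exponential moment, so we may differentiate under the expectation at $t=0$.
Comparing the result with \eqref{eq:taylor} proves the formula for $u$ in \eqref{eq:uv}.

Condition on $N^\circ$ and apply \eqref{eq:taylor} with $\psi=\Delta$. By \eqref{eq:Delta},
\[
\Cov(f(N),g(N))=\int_{t_y>\tau/2}\E[f(N)\Delta(y)]\,u(y)\,\dd y+o(\tau^{-a}).
\]

\paragraph{Identifying the kernel.}
Since $\E[\widetilde N(\psi)^2]=\int m\psi^2$, the first formula in \eqref{eq:uv} defines a function $v$ with $\|v\|\le C$.
Let $\Psi^\circ(x,\dd x')$ be the kernel of $\sum_{n\ge0}(h^\circ)^n$.
Identity \eqref{eq:innov} and the martingale property give
\[
\E[f(N)\Delta(y)]=\int_{t_x\le0}v(x)k(x,y)\dd x,\qquad k(x,y)=\int\Psi^\circ(x,\dd x')\,h^\dagger(x',y).
\]
By Young's inequality, the part of $k$ with $t_{x'}-t_x>\sqrt\tau$ has operator norm at most $Cq(\sqrt\tau)\tau^{-a}=o(\tau^{-a})$.

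In the other part, $t_{x'}\le\sqrt\tau$.
No step between $x$ and $x'$ has then been removed, so the mass of $\Psi^\circ$ on this range tends to $(\mathbf I-\M)^{-1}$.
Moreover $h^\dagger(x',y)=h(x',y)$, and $(t_y-t_{x'})/(t_y-t_x)\to1$ uniformly.
This part of $k$ therefore equals
\[
(\mathbf A_{i_xi_y}+o(1))(t_y-t_x)^{-1-a},
\]
uniformly in $t_x\le0$ and $t_y>\tau/2$.
The error again has operator norm $o(\tau^{-a})$ by Young's inequality.

It remains to discard the range $\tau/2<t_y\le\tau$.
The times up to $\tau-\sqrt\tau$ contribute $o(\tau^{-a})$ by \eqref{eq:u}.
On $t_x\le0$ and $\tau-\sqrt\tau<t_y\le\tau$, the kernel $(t_y-t_x)^{-1-a}$ has Hilbert--Schmidt norm $\mathcal O(\tau^{-a-1/4})$. \qed

\subsection{Proof of Lemma \ref{lem:clt}}

Both variables are terminal values of martingales with jumps of size $\mathcal O(\tau^{-1/2})$.
Their predictable brackets are
\[
\sum_i\int_0^\infty\varphi_i(s)^2\,\frac{\lambda_i(-\tau s)}{m_i}\,\dd s
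\qquad\text{and}\qquad
\sum_j\int_0^\infty\frac{\varphi_j(t)^2}{J_j\,\bar\lambda_j(\tau+\tau t)}\,\dd t,
\]
and these have bounded expectations.
By the ergodic theorem, the first converges in probability to $\|\varphi\|^2$.
So does the second if $\bar\lambda$ is replaced by $\lambda$.

Couple $\bar N$ and $N$ so that they share the immigrants of intensity $\eta$ after time $\tau/2$, together with their clusters.
Bounding the mean contribution of all other immigrants gives
\[
\E|\bar\lambda(y)-\lambda(y)|\le C(q(\tau/2)+\tau^{-a})\qquad\text{for }t_y>\tau.
\]
Both intensities are at least $\eta_{\min}$ there, so the second bracket also converges to $\|\varphi\|^2$.
Vanishing jumps and convergent brackets are the hypotheses of the martingale central limit theorem \citep{Rebolledo1980}, which gives the normal limits.

For $t_y>\tau$, the intensity $\bar\lambda(y)$ depends on the points up to time $\tau$ only through $Z(y)=\int_{t_x\le\tau}h(x,y)\bar N(\dd x)$.
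Let $\lambda'=\bar\lambda-Z+\E Z$, which is predictable and at least $\eta_{\min}$.
Define $Y'_\tau(\varphi)$ like $Y_\tau(\varphi)$, with $\lambda'$ in place of $\bar\lambda$.
It is a function of the points after $\tau$.

Put $s=t_y-\tau$. We always have $\E Z(y)\le C$, and \eqref{eq:innov} gives $\Var Z(y)\le Cs^{-1-2a}$ for large $s$.
Hence $\E|Z(y)-\E Z(y)|\le C\min(1,s^{-1/2-a})$.
Since $\bar N$ has conditional intensity $\bar\lambda$, and $\bar\lambda\,|1/\lambda'-1/\bar\lambda|\le|Z-\E Z|/\eta_{\min}$, we conclude that
\[
\E|Y'_\tau(\varphi)-Y_\tau(\varphi)|\le\frac{C_\varphi}{\sqrt\tau}\int_0^{C_\varphi\tau}\min(1,s^{-1/2-a})\,\dd s\longrightarrow0.
\]
This completes the proof. \qed

\end{document}
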